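\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\OP}{\Omega_{\mathrm P}}
\newcommand{\OD}{\Omega_{\mathrm D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label=(\alph*),leftmargin=*}

\title{Primal Iterates of Augmented Lagrangian Methods for Semidefinite Programs: Solution Selection, Slow Convergence and Divergence}
\author{Claude}
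\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a strictly complementary semidefinite program (SDP) with a bounded solution set, the primal iterates of the augmented Lagrangian method (ALM) approach the solution set at a linear rate. We ask how they move \emph{along} that set. We show that Rockafellar's stopping criteria force them to nearly maximize a secondary linear objective, which is determined by the dual error. This objective can settle very slowly. For every $d$ we give an SDP on which the exact ALM, from almost every starting point and for every nondecreasing penalty sequence, has primal iterates that converge at the rate $1/\log\cdots\log k$, with $d$ logarithms. On another SDP, and from an open set of starting points, the primal iterates converge if and only if the penalties $r_k\ge1$ satisfy $k(1/r_k-1/r_{k+1})\to0$. They therefore diverge for a generic bounded nondecreasing penalty sequence. All these instances are strictly feasible and strictly complementary, their dual iterates converge linearly, and their subproblems eventually have unique minimizers.
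\end{abstract}

\section{Introduction}

This paper concerns the pair of semidefinite programs (SDPs)
\begin{align}
&\min_{X\in\Sym^n}\ \ip{C}{X}\quad\text{subject to}\quad \A(X)=b,\ \ X\succeq0, \tag{P}\label{P}\\
&\max_{y\in\RR^m,\,Z\in\Sym^n}\ \ip{b}{y}\quad\text{subject to}\quad \A^*(y)+Z=C,\ \ Z\succeq0, \tag{D}\label{Dual}
\end{align}
with a surjective linear map $\A:\Sym^n\to\RR^m$. We write $\OP$ and $\OD$ for the two solution sets.

The augmented Lagrangian method (ALM) for \eqref{P} produces primal iterates $X_k$ and dual iterates $w_k=(y_k,Z_k)$. The dual iterates follow a proximal point method \cite{RockALM}. They converge to one solution, and do so linearly under an error bound \cite{RockPPM,Luque}. Cui, Sun and Toh \cite{CST} extended the linear rate to the KKT residuals and left the rate of the primal sequence open. Liao, Ding and Zheng \cite{LDZ} then proved that $\dist(X_k,\OP)\to0$ linearly if strict complementarity holds and $\OP$ is bounded.

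A strength of that theorem is that $\OP$ may contain many points. In that case, however, it leaves the sequence $X_k$ free to travel along $\OP$. This suggests the following question.
\begin{quote}
\emph{Under the assumptions of \cite{LDZ}, which solutions do the primal iterates approach? Do they converge to one of them, and if so, at a linear rate?}
\end{quote}
If the subproblems have several minimizers, one can prevent convergence just by alternating between them. The question is whether the method itself can be at fault when every step is exact and there is no choice to make.

\medskip
\noindent\textbf{Our contributions.} On the structure of the iterates:
\begin{enumerate}
\item On every SDP covered by \cite{LDZ}, the primal iterate of the inexact ALM nearly maximizes an explicit secondary objective over $\OP$ (Theorem~\ref{thm:select}).
\item We construct a family of SDPs on which the exact ALM is a nonlinear inverse power iteration. One block of $X_k$ records the ratio of any two prescribed linear forms in the iterated vector (Proposition~\ref{prop:model}).
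\end{enumerate}
On their convergence:
\begin{enumerate}
\item The error $\|X_k-X_\infty\|$ can decay as slowly as the reciprocal of any iterated logarithm. This happens from almost every starting point, for constant penalties and also for penalties tending to infinity (Theorem~\ref{thm:slow}).
\item The primal iterates can diverge under the assumptions of \cite{LDZ}. For one SDP of order $15$ and an open set of starting points, we determine exactly which penalty sequences give convergence (Theorem~\ref{thm:div}).
\end{enumerate}
So the question of primal linear convergence has a positive answer for the distance to $\OP$, and a negative answer for the sequence itself.

\medskip
\noindent\textbf{Related works.} Three lines of work are closest to ours.

\smallskip
\noindent\textbf{Primal iterates of the ALM.} Convergence to a single primal solution at the dual rate is classical under a Lipschitz condition that makes the solution unique \cite[Theorem~5]{RockALM}. Without uniqueness, \cite{CST,LDZ} bound residuals and distances. Ding, Lu and Yang \cite{DLY} show that multiple primal solutions can make the rank of the subproblem solutions unstable and the growth constants of the subproblems vanish. We know of no earlier example of sublinear convergence or divergence of the primal sequence of the exact ALM on a strictly complementary SDP with unique subproblem minimizers.

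\smallskip
\noindent\textbf{Selection and slow convergence in other methods.} The central path of an SDP converges to a maximally complementary solution \cite{HKR}. Ding and Yang \cite{DY} design a first-order method with the same selection property. Kang and Yang \cite{KY} study slow regions of ADMM, and Jiang \cite{Jiang} gives an SDP on which the primal and dual errors of PDHG have orders $k^{-1/2}$ and $k^{-1}$. In our examples the dual error and all residuals decay geometrically, while the primal error decays more slowly than any power of $k$. The nonconvergence examples of Bolte and Pauwels \cite{BP} for convex optimization rely on functions that are not semialgebraic.

\smallskip
\noindent\textbf{Second-order analysis.} Our secondary objective is the curvature term, or sigma term, of the semidefinite cone \cite[Section~5.3]{BS}. The principle that multipliers obtained along a direction maximize a second-order term is known in sensitivity analysis \cite{BS,GM}. Theorem~\ref{thm:select} is a quantitative form of this principle for inexact ALM iterates.

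\medskip
\noindent\textbf{Paper outline.} Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:select} describes the selection of solutions and builds our family of SDPs. Section~\ref{sec:main} presents the slow and the divergent instances, and Section~\ref{sec:end} concludes. Complete proofs are in Appendices~\ref{app:select}--\ref{app:div}.

\section{Preliminaries}\label{sec:pre}

\subsection{Strict complementarity and block structure}

\begin{definition}
\emph{Strict complementarity} holds if there are $\bar X\in\OP$ and $(\bar y,\bar Z)\in\OD$ with $\bar X\bar Z=0$ and $\bar X+\bar Z\succ0$. We call the SDP \emph{regular} if, in addition, \eqref{P} and \eqref{Dual} are strictly feasible and $\OD$ is a single point $w^\star$.
\end{definition}

A regular SDP has a compact set $\OP$, so it satisfies the assumptions of \cite{LDZ}. Norms are Euclidean or Frobenius unless we say otherwise. A sequence is \emph{negligible} if it is $O(q^k)$ for some $q<1$. As usual, $X$ and $Z$ may be block diagonal with prescribed block sizes. Remark~\ref{rem:block} explains how to pass to a single block.

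\subsection{The inexact augmented Lagrangian method}

A \emph{schedule} is a nondecreasing sequence of positive penalties $r_k$, possibly unbounded. We put $\rho_k=1/r_k$, so that $\rho_k\downarrow\rho_\infty\ge0$. We use the formulation of \cite{LDZ}. For $w=(y,Z)$ let
\[
L_r(X,w)=\ip CX+\frac1{2r}\Big(\|y+r(b-\A(X))\|^2+\|\Pi_+(Z-rX)\|^2-\|w\|^2\Big),
\]
where $\Pi_+$ is the projection onto $\Sym^n_+$. Starting from $w_0\in\RR^m\times\Sym^n_+$, the method computes
\begin{equation}\label{eq:alm}
X_{k+1}\approx\arg\min_X L_{r_k}(X,w_k),\quad
y_{k+1}=y_k+r_k(b-\A(X_{k+1})),\quad
Z_{k+1}=\Pi_+(Z_k-r_kX_{k+1}).
\end{equation}
Rockafellar's two stopping criteria require, for summable tolerances $\epsilon_k,\delta_k\ge0$, that
\begin{equation}\label{eq:stop}
L_{r_k}(X_{k+1},w_k)-\min_XL_{r_k}(X,w_k)\le\frac{1}{2r_k}\min\big\{\epsilon_k^2,\ \delta_k^2\|w_{k+1}-w_k\|^2\big\}.
\end{equation}
The \emph{exact ALM} takes a minimizer at every step, and so satisfies \eqref{eq:stop} for all tolerances.

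Define $U_{k+1}=X_{k+1}+\rho_k(Z_{k+1}-Z_k)$ and $\Delta_k=\rho_k\|w_{k+1}-w_k\|$. The Moreau decomposition of $Z_k-r_kX_{k+1}$ and the update of $y$ give
\begin{equation}\label{eq:U}
U_{k+1}\succeq0,\qquad U_{k+1}Z_{k+1}=0,\qquad \|X_{k+1}-U_{k+1}\|+\|\A(U_{k+1})-b\|=O(\Delta_k),
\end{equation}
with a constant that depends only on $\A$. We use two known results.

\begin{lemma}[\cite{RockALM,RockPPM}]\label{lem:ppm}
Suppose that strict complementarity holds and $\OP$ is bounded. All minimizers of $L_{r_k}(\cdot,w_k)$ give the same dual update $\hat w$. It is feasible for \eqref{Dual}, and
\[
\|\hat w-w'\|^2+\|\hat w-w_k\|^2\le\|w_k-w'\|^2\qquad\text{for all }w'\in\OD .
\]
For every schedule, the dual iterates of the exact ALM converge to a point of $\OD$.
\end{lemma}

Minimizers exist in this setting. Indeed, a recession direction $D$ of $L_r(\cdot,w)$ satisfies $\A(D)=0$, $D\succeq0$ and $\ip CD\le0$. It is then a recession direction of $\OP$, and hence zero.

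\begin{lemma}[{\cite[Proposition~2 and Theorem~3]{LDZ}}]\label{lem:ldz}
Suppose that strict complementarity holds, $\OP$ is bounded, the schedule is bounded, and \eqref{eq:stop} holds. Then $w_k$ converges to some $w_\infty\in\OD$ and $X_k$ is bounded. Moreover, $\dist(w_k,\OD)\to0$ linearly and $\dist^2(X_{k+1},\OP)=O(\dist(w_k,\OD))$.
\end{lemma}

\section{Solution Selection in the ALM}\label{sec:select}

\subsection{A secondary objective}

The cost $\ip CX$ does not distinguish between points of $\OP$. The subproblem does, through a term that is quadratic in the dual error, and criterion \eqref{eq:stop} is accurate enough to resolve that term.

\begin{theorem}[Selection]\label{thm:select}
Under the assumptions of Lemma~\ref{lem:ldz}, write $w_\infty=(y_\infty,Z_\infty)$ and put
\[
e_k=\|w_k-w_\infty\|,\qquad G_k=(Z_{k+1}-Z_\infty)\,Z_\infty^\dagger\,(Z_{k+1}-Z_\infty),
\]
where $\dagger$ denotes the pseudoinverse. Then $G_k=O(e_k^2)$, and there is a constant $c$ such that, for all large $k$,
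\begin{equation}\label{eq:select}
\max_{X\in\OP}\ip{G_k}{X}-\ip{G_k}{X_{k+1}}\le c\,\big(\delta_k+\sqrt{e_k}\big)\,e_k^2 .
\end{equation}
In particular, if $G_k/e_k^2\to G$ and $X_{k+1}\to X'$ along a subsequence with $e_k>0$, then $X'$ maximizes $\ip G\cdot$ over $\OP$.
\end{theorem}

\begin{remark}
The limit $Z_\infty$ need not belong to a strictly complementary pair. Unless $\ip G\cdot$ is constant on $\OP$, the cluster point $X'$ lies on the relative boundary of $\OP$ and does not have maximal rank. This is the opposite of the bias of the central path.
\end{remark}

The matrix $G_k/e_k^2$ depends on the \emph{direction} of the dual error, and a linear rate for $e_k$ says little about this direction. We now build SDPs in which its dynamics can be designed.

\subsection{SDPs on which the ALM is an inverse iteration}\label{sec:model}

Split the coordinates of $\RR^N$ into groups, indexed by $\ell$. Call an $N\times N$ matrix \emph{group diagonal} if it is block diagonal for this splitting. Our data are a matrix $B\in\RR^{2\times N}$ and an affine family
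\[
Q(\theta)=Q_0+\sum_i(\xi_iP_i+\eta_iR_i),\qquad \theta=(\theta^i)_i,\quad\theta^i=(\xi_i,\eta_i)\in\RR^2,
\]
with finitely many indices $i$. We require that $Q_0$, $P_i$, $R_i$ and $B^\T B$ be symmetric and group diagonal, and that
\begin{equation}\label{eq:data}
2B^\T B\prec I,\qquad Q(\theta)\succeq I\ \text{ whenever }\|\theta^i\|\le1\text{ for all }i.
\end{equation}

The variable $X$ has one block for each group, one \emph{readout block}, and one block for each $i$:
\begin{equation}\label{eq:blocks}
\begin{bmatrix}t_\ell&p_\ell^\T\\p_\ell&\Lambda_\ell\end{bmatrix},\qquad
\begin{bmatrix}t_*&p_*^\T\\p_*&\Gamma\end{bmatrix}\in\Sym^3,\qquad \Theta_i\in\Sym^2 .
\end{equation}
Here $t_\ell$ and $t_*$ are scalars, and $\Lambda_\ell$ has the size of group $\ell$. Stack the $p_\ell$ into $p\in\RR^N$ and let $\Lambda=\diag(\Lambda_\ell)$. Set $\xi_i=(\Theta_i)_{11}-(\Theta_i)_{22}$ and $\eta_i=2(\Theta_i)_{12}$, so that $\Theta_i\succeq0$ means $\|\theta^i\|\le\tr\Theta_i$. With $K=(I-2B^\T B)^{-1/2}$, our SDP is
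\begin{equation}\label{eq:model}
\begin{aligned}
\min_{X\succeq0}\quad&\tfrac23\Big(t_*+\sum_\ell t_\ell\Big)\\
\text{subject to}\quad&2K(p+B^\T p_*)=0,\qquad \Lambda=Q(\theta)-B^\T B,\\
&\tr\Gamma=1,\qquad\tr\Theta_i=1\ \text{ for all }i.
\end{aligned}
\end{equation}
The equation for $\Lambda$ is imposed once for each upper triangular entry of each $\Lambda_\ell$. Let $X^\star(\theta,\Gamma)$ be the feasible point with the given $\theta$ and $\Gamma$ in which $t_\ell,t_*,p,p_*$ all vanish. Finally, put
\[
g_i(x)=(x^\T P_ix,\ x^\T R_ix)\in\RR^2\qquad(x\in\RR^N).
\]

\begin{proposition}\label{prop:model}
The SDP \eqref{eq:model} is regular, with $w^\star=(0,C)$ and
\[
\OP=\{X^\star(\theta,\Gamma):\ \|\theta^i\|\le1\text{ for all }i,\ \Gamma\succeq0,\ \tr\Gamma=1\}.
\]
There are constants $c,\bar\Delta>0$ and a linear map $J$ onto $\RR^N$, with $Jw^\star=0$, such that every run of the exact ALM has the following properties. Put $x_k=Jw_k$ and $\zeta_k=Bx_k$.
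\begin{enumerate}
\item For every $k\ge0$ there is a group diagonal $H_k\succeq0$ with
\begin{equation}\label{eq:inv}
x_k=(I+r_kH_k)\,x_{k+1}.
\end{equation}
\item If $\Delta_k\le\bar\Delta$, there is $\theta_{k+1}$ with all $\|\theta_{k+1}^i\|\le1$ such that
\[
\|H_k-Q(\theta_{k+1})\|\le c\Delta_k,\qquad
\theta^i_{k+1}=\frac{g_i(x_{k+1})}{\|g_i(x_{k+1})\|}\ \text{ whenever }g_i(x_{k+1})\ne0 .
\]
If moreover $\zeta_{k+1}$ and all $g_i(x_{k+1})$ are nonzero, the subproblem has a unique minimizer, and
\begin{equation}\label{eq:read}
\Big\|X_{k+1}-X^\star\Big(\theta_{k+1},\frac{\zeta_{k+1}\zeta_{k+1}^\T}{\|\zeta_{k+1}\|^2}\Big)\Big\|\le c\Delta_k .
\end{equation}
\item We have $\Delta_k\le\rho_0\|w_0-w^\star\|$ for all $k$. The sequences $\Delta_k$, $\|w_k-w^\star\|$ and $\dist(X_k,\OP)$ are negligible. If $r_k\to\infty$, then $w_k\to w^\star$ superlinearly.
\end{enumerate}
\end{proposition}

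The point $X^\star$ in \eqref{eq:read} is the maximizer in Theorem~\ref{thm:select}, because here
\[
\ip{G_k}{X^\star(\theta,\Gamma)}=\tfrac32\big(x_{k+1}^\T Q(\theta)x_{k+1}-\|\zeta_{k+1}\|^2+\zeta_{k+1}^\T\Gamma\zeta_{k+1}\big).
\]
The blocks $\Theta_i$ feed back into \eqref{eq:inv}. The readout block only records the slope of $\zeta_k$, however small $\zeta_k$ is.

\begin{example}
Take two singleton groups, no blocks $\Theta_i$, $B=\frac23I$, and $Q=\diag(\lambda_1,\lambda_2)$ with $1\le\lambda_1<\lambda_2$. Then \eqref{eq:inv} is the inverse power method, up to negligible errors. If both entries of $x_0$ are nonzero, the slope of $\zeta_k$ tends to zero with asymptotic ratio $(\rho_\infty+\lambda_1)/(\rho_\infty+\lambda_2)\ge\lambda_1/\lambda_2$. Letting $r_k\to\infty$ thus makes the dual convergence superlinear, while the primal convergence stays linear.
\end{example}

\section{Slow Convergence and Divergence of the Primal Iterates}\label{sec:main}

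\subsection{Convergence at the rate of an iterated logarithm}

Write $\log^{(0)}k=k$ and $\log^{(j+1)}k=\log(\log^{(j)}k)$.

\begin{theorem}[Slow convergence]\label{thm:slow}
For every $d\ge1$ there are a regular SDP with rational data and $n=4d+13$, a solution $X_\infty\in\OP$, and $d+4$ hyperplanes in the space of dual variables, with the following property. Run the exact ALM with any schedule, from any $w_0$ outside these hyperplanes. Then:
\begin{enumerate}
\item all but finitely many subproblems have a unique minimizer, and $\|w_k-w^\star\|$ and $\dist(X_k,\OP)$ are negligible;
\item $X_k\to X_\infty$, and $\|X_k-X_\infty\|\cdot\log^{(d)}k$ has a finite positive limit.
\end{enumerate}
\end{theorem}

Thus $O(\log(1/\varepsilon))$ iterations bring $X_k$ within $\varepsilon$ of the solution set. The number needed to bring it within $\varepsilon$ of its limit is a tower of $d$ exponentials of a quantity of order $1/\varepsilon$.

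The instance is \eqref{eq:model} with coordinates $x(0),\dots,x(d+3)$, each forming its own group, and with indices $i=0,\dots,d$. Put
\[
c_{ji}=\max\{j-i,0\}\quad(j\le d+2),\qquad c_{d+3,i}=c_{d+2,i}+2\cdot\mathbf 1_{i=d},\qquad \bar\lambda=(d+3)^2 .
\]
With the convention $\xi_j=1$ for $j>d$, take
\begin{equation}\label{eq:chain}
Q(\theta)=\diag(\lambda_0,\dots,\lambda_{d+3}),\qquad
\lambda_j=\bar\lambda+\sum_{i=0}^dc_{ji}\eta_i-(1-\xi_j),\qquad
Bx=\tfrac23\big(x(d+2),x(d+3)\big).
\end{equation}

Here is the idea of the proof in Appendix~\ref{app:slow}. The ratios $\pi_j=x(j+1)^2/x(j)^2$ follow a discretization of
\[
\dot\pi_j=-\pi_j(\pi_0+\dots+\pi_j),\qquad j=0,\dots,d.
\]
This system is solved by the classical logarithmic scale $\pi_j=1/(t\log t\cdots\log^{(j)}t)$; see \cite{Hardy} for this scale. The slope of $\zeta$ decays like $\exp(-\int\pi_d)$, which is of order $1/\log^{(d)}t$.

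\subsection{Divergence under nondecreasing penalties}

\begin{theorem}[Divergence]\label{thm:div}
There are a regular SDP with $n=15$ and a relatively open set $\mathcal W\subseteq\RR^m\times\Sym^n_+$, with $w^\star$ in its closure, with the following property. Run the exact ALM from any $w_0\in\mathcal W$, with any schedule such that $r_0\ge1$. Then:
\begin{enumerate}
\item all but finitely many subproblems have a unique minimizer, and $\|w_k-w^\star\|$ and $\dist(X_k,\OP)$ are negligible;
\item the sequence $X_k$ converges if and only if
\begin{equation}\label{eq:crit}
k\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Which schedules fail]
Condition \eqref{eq:crit} fails for the bounded schedule $r_k=2-2^{-\lfloor\log_2(k+1)\rfloor}$, and for the doubling schedule $r_k=2^{\lfloor\log_2(k+1)\rfloor}$. It also fails generically. The bounded schedules with $r_0\ge1$ form a complete metric space under the supremum distance. For each $M$, those with $k(\rho_k-\rho_{k+1})>M$ for some $k$ form an open set. This set is dense, since one can add a small constant to all penalties after a late index. By Baire's theorem, $X_k$ diverges for a dense $G_\delta$ set of bounded schedules, simultaneously for all $w_0\in\mathcal W$.
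\end{remark}

The instance is \eqref{eq:model} with $x=(u_0,u_1,\bv)$ and $\bv=(v_0,\dots,v_4)$. The groups are $u_0$, $u_1$ and $\bv$, and there is a single pair $\theta=(\xi,\eta)$. Take
\begin{equation}\label{eq:filter}
Q(\theta)=\diag\big(2+\xi,\ 3+\eta,\ 9I+V(\theta)\big),\qquad
V(\theta)=\begin{bmatrix}
0&-\eta&-\eta&-\eta&0\\
-\eta&1&0&0&\xi-1\\
-\eta&0&2&0&0\\
-\eta&0&0&3&0\\
0&\xi-1&0&0&1
\end{bmatrix},
\end{equation}
and $Bx=\frac1{20}(v_4,\ v_1-8v_2+9v_3)$.

The proof in Appendix~\ref{app:div} runs as follows. The ratio $\pi=u_1^2/u_0^2$ has order $1/k$, and $v_1,v_2,v_3$ are three different moving averages of $\pi v_0$. The combination $v_1-8v_2+9v_3$ takes a second difference of this signal. It contains a term of order $k^{-2}v_0$ times the recent changes of the penalty. Since $v_4$ has order $k^{-3}v_0$, the slope of $\zeta$ records a moving average of the quantity in \eqref{eq:crit}.

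\begin{remark}[A single block]\label{rem:block}
To write these instances over the full space $\Sym^n$, add equations that set the off-diagonal blocks to zero. Start their multipliers at zero, with $Z_0$ block diagonal. The subproblem is then invariant under $X\mapsto SXS$ for every $S$ that equals $\pm I$ on each block. Since the dual update is unique, the new multipliers remain zero, and every minimizer is block diagonal. The exact iteration is therefore unchanged. Strict feasibility, strict complementarity and $\OP$ are also unchanged, although $\OD$ may grow.
\end{remark}

\section{Conclusion}\label{sec:end}

The primal iterates of the ALM follow the maximizers of a secondary objective that is set by the direction of the dual error. Their motion along the solution set can be far slower than their approach to it, and it need not stop. The linear rate for $\dist(X_k,\OP)$ in \cite{LDZ} therefore cannot be upgraded to convergence of the sequence, even for exact steps with unique minimizers.

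Our instances necessarily have more than one primal solution, and they were designed for this purpose. We make no claim about how often the effect occurs in applications. Theorem~\ref{thm:slow} covers constant penalties, whereas the divergence in Theorem~\ref{thm:div} uses a penalty that changes infinitely often. We do not address divergence under a constant penalty. In continuous time, gradient trajectories of definable $C^1$ functions are now known not to oscillate \cite{YDing,DJK}.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:select}}\label{app:select}

Take $k$ large. Write $e=e_k$, $\delta=\delta_k\le\frac12$ and $U=U_{k+1}$, and let $\hat w=(\hat y,\hat Z)$ be the exact update from $w_k$. All implied constants are independent of $k$ and of $X\in\OP$.

\medskip
\noindent\emph{Step 1: the subproblem gap.} Substitute $C=\A^*(\hat y)+\hat Z$ into
\[
L_{r_k}(X_{k+1},w_k)=\ip C{X_{k+1}}+\tfrac{\rho_k}2\big(\|w_{k+1}\|^2-\|w_k\|^2\big).
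\]
By \eqref{eq:alm} and the definition of $U$, this gives
\[
L_{r_k}(X_{k+1},w_k)=\ip b{\hat y}-\tfrac{\rho_k}2\|w_k-\hat w\|^2+\ip{\hat Z}U+\tfrac{\rho_k}2\|w_{k+1}-\hat w\|^2 .
\]
The last two terms are nonnegative and vanish at an exact minimizer. Their sum is therefore the left side of \eqref{eq:stop}. By Lemma~\ref{lem:ppm}, both $\|\hat w-w_k\|$ and $\|\hat w-w_\infty\|$ are at most $e$. Hence $\|w_{k+1}-w_k\|\le2e$, and
\begin{equation}\label{eq:gap}
\ip{\hat Z}U=O(\delta^2e^2),\quad \|w_{k+1}-\hat w\|=O(\delta e),\quad \A(U)-b=O(e),\quad X_{k+1}-U=O(e).
\end{equation}
In particular $G_k=O(e^2)$, and $U$ is bounded by Lemma~\ref{lem:ldz}.

\medskip
\noindent\emph{Step 2: sizes of the blocks.} Let $(\bar X,\bar y,\bar Z)$ be strictly complementary. Decompose $\RR^n$ orthogonally as $\alpha\oplus\beta\oplus\gamma$, where $\alpha$ is the range of $\bar X$ and $\gamma$ is the range of $Z_\infty$. Then $\bar Z$ is positive definite on $\beta\oplus\gamma$, and every $X\in\OP$ is supported on the block $\alpha\alpha$. If $\gamma=\{0\}$, then $G_k=0$ and there is nothing to prove.

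For $(y',Z')\in\OD$, expanding $\ip{U-\bar X}{Z'-\hat Z}$ gives
\[
\ip U{Z'}+\ip{\bar X}{\hat Z}=\ip U{\hat Z}+\ip{\A(U)-b}{\hat y-y'}.
\]
Both terms on the left are nonnegative. The choice $(y',Z')=w_\infty$ gives $U_{\gamma\gamma}=O(e^2)$ and $\hat Z_{\alpha\alpha}=O(e^2)$. The choice $(\bar y,\bar Z)$ gives $U_{\beta\beta}=O(e)$. Since $U$ is bounded and positive semidefinite, every block of $U$ with an index $\gamma$ is $O(e)$. Since $\hat Z\succeq0$ and $\hat Z_{\beta\beta}=O(e)$, we also have $\hat Z_{\alpha\beta}=O(e^{3/2})$.

\medskip
\noindent\emph{Step 3: using the affine constraints.} Put $\nu=\alpha\oplus\beta$. Let $U^0$ be the block $U_{\nu\nu}$, padded with zeros. Let $\mathcal V$ be the space of symmetric matrices supported on the blocks $\alpha\alpha$, $\alpha\beta$ and $\beta\alpha$, and let $U^1$ be the projection of $U$ onto $\mathcal V$. By Step 2, both $U-U^0$ and $U-U^1$ are $O(e)$.

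Fix $X\in\OP$. Then $X-U^1\in\mathcal V$ and $\A(X-U^1)=O(e)$. The pseudoinverse of $\A|_{\mathcal V}$ yields $D\in\mathcal V$ with $\A(D)=\A(X-U^1)$ and $D=O(e)$. Now $Z_\infty\perp\mathcal V$, and $\hat Z-Z_\infty$ lies in the range of $\A^*$. Therefore
\[
\ip{\hat Z}{X-U^1}=\ip{\hat Z}{D}=O(e^{5/2}).
\]
As $\ip{\hat Z}{U^0-U^1}=\ip{\hat Z_{\beta\beta}}{U_{\beta\beta}}\ge0$, we obtain $\ip{\hat Z}{X-U^0}\le O(e^{5/2})$.

\medskip
\noindent\emph{Step 4: the Schur complement.} For large $k$ the block $\hat Z_{\gamma\gamma}$ is invertible. Let $\hat G=\hat Z_{\nu\gamma}\hat Z_{\gamma\gamma}^{-1}\hat Z_{\gamma\nu}$ and $S=\hat Z_{\nu\nu}-\hat G$, both padded with zeros. Then $0\preceq S\preceq\hat Z$. By Step 3 and \eqref{eq:gap},
\[
\ip{\hat G}{X-U^0}=\ip{\hat Z}{X-U^0}-\ip SX+\ip SU\le O(e^{5/2}+\delta^2e^2).
\]
By \eqref{eq:gap} again, the block $(G_k)_{\nu\nu}$ differs from $\hat G$ by $O(\delta e^2+e^3)$, and $\ip{G_k}{X_{k+1}-U^0}=O(e^3)$. This proves \eqref{eq:select}. For the last assertion, divide by $e_k^2$ and note that $X'\in\OP$ by Lemma~\ref{lem:ldz}. \qed

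\section{Proof of Proposition~\ref{prop:model}}\label{app:model}

\noindent\emph{Regularity.} The constraint map is onto, because the traces, $\Lambda$ and $p$ can be chosen freely in that order. Write the multiplier of the first equation as $y^1=K^{-1}x$, and put $\zeta=Bx$. Let $x^\ell$ be the part of $x$ in group $\ell$. The blocks of $C-\A^*(y)$ are
\begin{equation}\label{eq:slack}
\begin{bmatrix}\frac23&-(x^\ell)^\T\\-x^\ell&W_\ell\end{bmatrix},\qquad
\begin{bmatrix}\frac23&-\zeta^\T\\-\zeta&\sigma_*I\end{bmatrix},\qquad
\sigma_iI-\begin{bmatrix}\ip W{P_i}&\ip W{R_i}\\\ip W{R_i}&-\ip W{P_i}\end{bmatrix}.
\end{equation}
Here $W=\diag(W_\ell)$, $\sigma_*$ and the $\sigma_i$ are linear coordinates for the remaining multipliers.

Taking $x=0$, $W=I$ and all the $\sigma$'s large gives a strictly feasible dual point. Let $\bar X=X^\star(0,\frac12I)$. Replacing each $t$ in $\bar X$ by $1$ gives a strictly feasible primal point, by \eqref{eq:data}. We have $\bar XC=0$ and $\bar X+C\succ0$, so $\bar X$ and $(0,C)$ are strictly complementary solutions with value $0$.

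A feasible $X$ is optimal exactly when all its $t$'s vanish, and then $p$ and $p_*$ vanish too. This gives $\OP$. An optimal $Z$ satisfies $Z\bar X=0$, so it vanishes outside the entries $\frac23$ in \eqref{eq:slack}. Thus $Z=C$ and $y=0$.

\medskip
\noindent\emph{Part (a).} For any $w=(y,Z)$, let $z$ and $z_*$ be the entries of $Z$ in the positions of $p$ and $p_*$. Define
\[
Jw=\tfrac13\big(K^{-1}y^1-2z-2B^\T z_*\big).
\]
This map is onto, even when $Z$ is held fixed. If $w$ is dual feasible, then \eqref{eq:slack} gives $Jw=\frac13(K^{-2}+2I+2B^\T B)x=x$.

For the rest of the proof, \eqref{eq:blocks} denotes the blocks of $U_{k+1}$ and \eqref{eq:slack} those of $Z_{k+1}$. Thus $x=x_{k+1}$ and $\zeta=\zeta_{k+1}$. The update of $y^1$ and the definition of $U_{k+1}$ give
\[
x_k-x_{k+1}=J(w_k-w_{k+1})=\tfrac23r_k(p+B^\T p_*).
\]
The identity $U_{k+1}Z_{k+1}=0$ gives
\begin{equation}\label{eq:comp}
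\begin{aligned}
\tfrac23p_\ell&=\Lambda_\ell x^\ell,&\quad \tfrac23t_\ell&=p_\ell^\T x^\ell,&\quad \Lambda_\ell W_\ell&=p_\ell(x^\ell)^\T,\\
\tfrac23p_*&=\Gamma\zeta,& \tfrac23t_*&=p_*^\T\zeta,& \sigma_*\Gamma&=p_*\zeta^\T .
\end{aligned}
\end{equation}
If $\zeta\ne0$, then $\sigma_*>0$ because $Z_{k+1}\succeq0$. In that case $\Gamma$ vanishes on $\zeta^\perp$, so
\begin{equation}\label{eq:Gamma}
\Gamma=(\tr\Gamma)\,\zeta\zeta^\T/\|\zeta\|^2 .
\end{equation}
Hence $\Gamma\zeta=(\tr\Gamma)\zeta$, whether or not $\zeta=0$. This proves \eqref{eq:inv} with $H_k=\Lambda+(\tr\Gamma)B^\T B$.

\medskip
\noindent\emph{Part (b).} By \eqref{eq:U}, $U_{k+1}$ satisfies the constraints up to $O(\Delta_k)$. So for small $\bar\Delta$ the traces of $\Gamma$ and $\Theta_i$ are positive and equal to $1+O(\Delta_k)$. Let $\theta^i_{k+1}$ be the pair $(\xi_i,\eta_i)$ of the matrix $\Theta_i/\tr\Theta_i$. Then
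\[
\Lambda=Q(\theta_{k+1})-B^\T B+O(\Delta_k),\qquad H_k=Q(\theta_{k+1})+O(\Delta_k).
\]
After reducing $\bar\Delta$, we have $\Lambda\succ0$ and $H_k\succeq\frac12I$. Now \eqref{eq:comp} yields $W_\ell=\frac32x^\ell(x^\ell)^\T$ and $\sigma_*=\frac32\|\zeta\|^2$. In the $i$th block, semidefiniteness and complementarity read
\[
\sigma_i\ge\tfrac32\|g_i(x)\|,\qquad \sigma_i=\tfrac32\ip{g_i(x)}{\theta^i_{k+1}} .
\]
Therefore $\sigma_i=\frac32\|g_i(x)\|$, and $\theta^i_{k+1}=g_i(x)/\|g_i(x)\|$ if $g_i(x)\neq0$.

Next, $\|x\|\le2\|H_kx\|=2\rho_k\|x_k-x_{k+1}\|=O(\Delta_k)$. By \eqref{eq:comp}, all the $t$'s and $p$'s are $O(\Delta_k)$. Together with \eqref{eq:U}, this gives
\begin{equation}\label{eq:near}
X_{k+1}=X^\star(\theta_{k+1},\Gamma/\tr\Gamma)+O(\Delta_k).
\end{equation}
By \eqref{eq:Gamma}, this is \eqref{eq:read} when $\zeta\ne0$.

For uniqueness, all minimizers give the same $w_{k+1}$, and hence the same $\A(U_{k+1})$. This fixes the traces of $\Gamma$ and $\Theta_i$. If $\zeta$ and all $g_i(x)$ are nonzero, the formulas above then fix $\Gamma$ and the $\Theta_i$. The value of $\A(U_{k+1})$ now fixes $\Lambda$, and \eqref{eq:comp} fixes the other entries. So $U_{k+1}$ and $X_{k+1}$ are unique.

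\medskip
\noindent\emph{Part (c).} Lemma~\ref{lem:ppm} gives $\Delta_k\le\rho_k\|w_k-w^\star\|\le\rho_0\|w_0-w^\star\|$ and $\Delta_k\to0$. So part (b) applies for large $k$, and $\|x_{k+1}\|\le\|x_k\|/(1+r_k/2)$. The formulas for $W$, $\sigma_*$ and $\sigma_i$ show that $\|w_k-w^\star\|$ is eventually within constant factors of $\|x_k\|$. With \eqref{eq:near}, this proves all the claims. \qed

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

The data \eqref{eq:chain} satisfy \eqref{eq:data}, since $|\lambda_j-\bar\lambda|\le(d+1)(d+2)+4\le\bar\lambda-1$. The matrix $K$ is diagonal with entries $1$ and $3$, so the SDP is rational. Its order is $2(d+4)+3+2(d+1)=4d+13$.

The hyperplanes are those on which a coordinate of $Jw_0$ vanishes. Since $H_k$ is diagonal and positive semidefinite, \eqref{eq:inv} shows that no coordinate of any $x_k$ is zero. Put
\[
s_j=x(j)^2,\qquad \pi_j=\frac{s_{j+1}}{s_j},\qquad S_i=\sum_jc_{ji}s_j,\qquad T_i=\sum_{j>i}s_j,\qquad \tau_i=\frac{S_i}{s_i}.
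\]
A second subscript indicates the iteration. Quantities without one are evaluated at iteration $k+1$.

We have $g_i=(s_i,S_i)\ne0$ and $\zeta\ne0$, so part (a) follows from Proposition~\ref{prop:model}. For large $k$, that proposition also gives
\begin{equation}\label{eq:srec}
(\xi_i,\eta_i)=\frac{(1,\tau_i)}{\sqrt{1+\tau_i^2}},\qquad
s_{j,k}=\big(1+r_k(\lambda_j+O(\Delta_k))\big)^2s_{j,k+1}.
\end{equation}
Note that $\eta_i>0$ and $T_i\le S_i\le(d+4)T_i$.

\medskip
\noindent\emph{Step 1: $\tau_i\to0$ for $i=0,\dots,d$.} We use induction on $i$. For $i<a\le d$ we have $\eta_aS_a-(1-\xi_a)s_a=\|g_a\|-s_a\ge0$. Therefore
\[
\sum_{j>i}\lambda_js_j=\bar\lambda T_i+\sum_{a\le i}\eta_a\sum_{j>i}c_{ja}s_j+\sum_{i<a\le d}\big(\eta_aS_a-(1-\xi_a)s_a\big)\ \ge\ \bar\lambda T_i .
\]
Jensen's inequality and \eqref{eq:srec} give $T_{i,k}\ge(1+r_k(\bar\lambda-o(1)))^2\,T_{i,k+1}$. By the induction hypothesis, which is empty for $i=0$, we have $\lambda_i=\bar\lambda-(1-\xi_i)+o(1)$. Hence
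\[
\frac{T_{i,k+1}}{s_{i,k+1}}\le\left(\frac{\rho_k+\bar\lambda-(1-\xi_i)+o(1)}{\rho_k+\bar\lambda-o(1)}\right)^{2}\frac{T_{i,k}}{s_{i,k}} .
\]
Fix $\varepsilon>0$. If the left side is at least $\varepsilon$, then $1-\xi_i\ge1-(1+\varepsilon^2)^{-1/2}$. So there is $q<1$ such that $T_{i,k+1}/s_{i,k+1}\le\max\{\varepsilon,\ qT_{i,k}/s_{i,k}\}$ for large $k$. As $\varepsilon$ is arbitrary, $T_i/s_i\to0$, and thus $\tau_i\to0$.

\medskip
\noindent\emph{Step 2: a triangular recursion.} Since $\lambda_{d+1}\le\lambda_{d+2}\le\lambda_{d+3}$ and $\sum\Delta_k<\infty$, the ratios $\pi_{d+1}$ and $\pi_{d+2}$ are bounded by \eqref{eq:srec}. Also $\bar\pi:=\max_{i\le d}\pi_i\to0$ by Step 1. Because $c_{i+1,i}=1$, it follows that
\begin{equation}\label{eq:tau}
\pi_i\le\tau_i=\pi_i\big(1+O(\pi_{i+1})\big)\qquad(i\le d).
\end{equation}
Let $h_k=2/(\rho_k+\bar\lambda)$, which has a limit $h>0$. We have $\eta_i=\tau_i+O(\bar\pi^3)$ and $1-\xi_i=O(\bar\pi^2)$. Taking logarithms in \eqref{eq:srec}, we get
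\begin{align}
\log\frac{\pi_{j,k}}{\pi_{j,k+1}}&=h_k\sum_{i\le\min\{j,d\}}\tau_i+O(\bar\pi^2+\Delta_k)\qquad(j\le d+1),\label{eq:log1}\\
\log\frac{\pi_{d+2,k}}{\pi_{d+2,k+1}}&=2h_k\tau_d+O(\bar\pi^2+\Delta_k).\label{eq:log2}
\end{align}
Apply \eqref{eq:log1} to an index $j\le d$ that attains $\bar\pi_{k+1}$. For large $k$ this gives $\log(\bar\pi_k/\bar\pi_{k+1})\ge\frac h2\bar\pi_{k+1}-O(\Delta_k)$, and so
\[
\frac1{\bar\pi_{k+1}}\ge\frac{\exp(-O(\Delta_k))}{\bar\pi_k}+\frac h4 .
\]
Since $\sum\Delta_k<\infty$, we obtain $\bar\pi_k=O(1/k)$. The errors in \eqref{eq:log1} and \eqref{eq:log2} are therefore $O(k^{-2})$.

Comparing \eqref{eq:log1} for $j=d$ and $j=d+1$ shows that $\pi_{d+1}/\pi_d$ is bounded. Hence $\pi_{d+1}=O(1/k)$ as well, and \eqref{eq:tau} gives $\tau_i=\pi_i+O(k^{-2})$. We may thus replace each $\tau_i$ by $\pi_i$ in \eqref{eq:log1} and \eqref{eq:log2}, with summable errors.

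\medskip
\noindent\emph{Step 3: the iterated logarithms.} For $j\le d$, define $A_{j,k}=\exp\big(\sum_{a<k}h_a\pi_{j,a+1}\big)$. Summing \eqref{eq:log1} and \eqref{eq:log2} over $k$ gives
\begin{equation}\label{eq:prod}
\pi_{j,k}A_{0,k}\cdots A_{j,k}\to\kappa_j\quad(j\le d),\qquad \pi_{d+2,k}A_{d,k}^2\to\kappa,
\end{equation}
with finite positive limits. We claim that $A_{j,k}/\log^{(j)}k$ has a finite positive limit for each $j\le d$. By the definition of $A_{j,k}$ and \eqref{eq:prod},
\[
A_{j,k+1}-A_{j,k}\sim h\,\pi_{j,k+1}A_{j,k+1}\sim\frac{h\kappa_j}{A_{0,k+1}\cdots A_{j-1,k+1}} .
\]
If the claim holds for all smaller indices, the right side is asymptotic to a positive multiple of $1/(\log^{(0)}k\cdots\log^{(j-1)}k)$. For $j=0$ these products are empty. The partial sums of this sequence are asymptotic to $\log^{(j)}k$, which proves the claim by induction.

\medskip
\noindent\emph{Step 4: the primal error.} Let $E=\diag(1,0)$. Let $X_\infty=X^\star(\theta,E)$ with $\theta^i=(1,0)$ for all $i$. The square of the slope of $\zeta_k$ is $\pi_{d+2,k}$, so
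\[
\Big\|\frac{\zeta_k\zeta_k^\T}{\|\zeta_k\|^2}-E\Big\|=\sqrt{\frac{2\pi_{d+2,k}}{1+\pi_{d+2,k}}}\sim\frac{\sqrt{2\kappa}}{A_{d,k}} .
\]
Moreover $\theta^i_k=(1,0)+O(1/k)$, which is of smaller order because $d\ge1$. Part (b) now follows from \eqref{eq:read} and Step 3. \qed

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

For $\|\theta\|\le1$, the off-diagonal part of $V(\theta)$ has operator norm at most $\sqrt3|\eta|+(1-\xi)<4$. So $9I+V(\theta)\succeq5I$, while the two scalar blocks of $Q(\theta)$ lie in $[1,4]$. The largest eigenvalue of $B^\T B$ is $146/400<\frac12$. Hence \eqref{eq:data} holds. The block sizes are $2,2,6,3,2$, so $n=15$. There is a single map $g$, namely
\[
g(x)=\big(u_0^2+2v_1v_4,\ \ u_1^2-2v_0(v_1+v_2+v_3)\big).
\]
Put $\pi=u_1^2/u_0^2$ and $\bv'=(v_1,\dots,v_4)$. Define the open cone
\[
\mathcal K=\big\{x:\ \|\bv\|<\tfrac12|u_1|,\ \ |u_1|<\tfrac1{10}|u_0|,\ \ \|\bv'\|<|v_0|\big\}.
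\]
With the constants of Proposition~\ref{prop:model}, let $\mathcal W$ consist of the starting points with $Jw_0\in\mathcal K$ and $\|w_0-w^\star\|<\min\{\bar\Delta,10^{-3}/c\}$. This set is relatively open. Varying $y_0$ with $Z_0=C$ shows that $w^\star$ is in its closure. Since $r_0\ge1$, part (b) of that proposition applies at every step, with $\|H_k-Q(\theta_{k+1})\|\le10^{-3}$.

\medskip
\noindent\emph{Step 1: $x_k\in\mathcal K$ for all $k$.} Suppose that $x_k\in\mathcal K$. The scalar blocks of $H_k$ are at most $4.001$, and its last block is at least $4.999I$. By \eqref{eq:inv}, the ratios $\|\bv\|/|u_0|$ and $\|\bv\|/|u_1|$ therefore contract by a fixed factor less than one. Both are below $\frac12$ at iteration $k+1$. It follows that $g(x_{k+1})$ has positive entries, and that
\[
\pi_{k+1}/3\le\eta_{k+1}/\xi_{k+1}\le3\pi_{k+1}.
\]

If $\pi_{k+1}\ge\frac1{100}$, then $\eta_{k+1}>0.003$, so the second scalar block of $H_k$ exceeds the first. This gives $\pi_k>\pi_{k+1}\ge\frac1{100}$, a contradiction. Hence $\pi_{k+1}<\frac1{100}$.

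Consequently $\eta_{k+1}$ and $1-\xi_{k+1}$ are at most $0.03$, and the last block of $H_k$ is within $\frac14$ of $\diag(9,10,11,12,10)$ in operator norm. If $\|\bv'_{k+1}\|\ge|v_{0,k+1}|$, then \eqref{eq:inv} gives
\[
\|\bv'_k\|\ge\big(1+(10-\tfrac{\sqrt2}4)r_k\big)\|\bv'_{k+1}\|\ge\big(1+(9+\tfrac{\sqrt2}4)r_k\big)\|\bv'_{k+1}\|\ge|v_{0,k}|,
\]
again a contradiction. So $x_{k+1}\in\mathcal K$.

The contraction above also shows that $\theta_k$ differs from $(1,\pi_k)/\sqrt{1+\pi_k^2}$ by a negligible sequence.

\medskip
\noindent\emph{Step 2: the ratio $\pi_k$.} Up to a negligible error, \eqref{eq:inv} gives
\[
\frac{\pi_k}{\pi_{k+1}}=\Big(\frac{\rho_k+3+\eta_{k+1}}{\rho_k+2+\xi_{k+1}}\Big)^2 .
\]
For each $\varepsilon>0$ there is thus $q<1$ with $\pi_{k+1}\le\max\{\varepsilon,q\pi_k\}$ for large $k$. Hence $\pi_k\to0$. Let $h_k=2/(\rho_k+3)$, with limit $h>0$. Expanding the square gives, up to a negligible error,
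\[
\frac{\pi_k}{\pi_{k+1}}=1+h_k\pi_{k+1}+\Big(\frac{h_k^2}4+\frac{h_k}2\Big)\pi_{k+1}^2+O(\pi_{k+1}^3).
\]
So $1/\pi_{k+1}=(1+O(q^k))/\pi_k+h+o(1)$ for some $q<1$. This yields first $1/\pi_k=O(k)$, and then $k\pi_k\to1/h$. In particular, a negligible sequence is smaller than every power of $\pi_k$.

From now on, $\chi_k$ denotes a convergent real sequence that may change at each occurrence. We have shown that
\begin{equation}\label{eq:clock}
k\pi_k\to1/h,\qquad \pi_k-\pi_{k+1}=h_k\pi_{k+1}^2+\chi_k\pi_{k+1}^3 .
\end{equation}

\medskip
\noindent\emph{Step 3: moving averages.} Define a linear operator on real sequences by
\[
(\D z)_{k+1}=\rho_k(z_k-z_{k+1})-9z_{k+1}.
\]
By Step 1, $v_0\ne0$ and $\|\bv\|\le\sqrt2|v_0|$. So the last block of \eqref{eq:inv} gives the following identities between sequences, each up to a negligible multiple of $v_0$:
\begin{equation}\label{eq:v}
\begin{aligned}
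\D v_0&=-\eta(v_1+v_2+v_3),\\
(j-\D)v_j&=\eta v_0+\mathbf 1_{j=1}(1-\xi)v_4\qquad(j=1,2,3),\\
(1-\D)v_4&=(1-\xi)v_1 .
\end{aligned}
\end{equation}
In particular, $\mu:=\D v_0/v_0$ tends to zero.

Suppose that $(j-\D)z=f$ with $j>0$. Fix $a\in\{1,3\}$, and put $\tilde z=z/(\pi^av_0)$ and $\tilde f=f/(\pi^av_0)$. Then
\begin{equation}\label{eq:avg}
\tilde z_{k+1}=\alpha_k\tilde z_k+\beta_k\tilde f_{k+1},\qquad
\beta_k=\frac1{\rho_k+9+j},\qquad
\alpha_k=\beta_k(\rho_k+9+\mu_{k+1})\Big(\frac{\pi_k}{\pi_{k+1}}\Big)^a .
\end{equation}
Here $\alpha_k\to\alpha\in(0,1)$ and $\beta_k\to(1-\alpha)/j$. So if $\tilde f$ converges, then $\tilde z$ converges to $\frac1j\lim\tilde f$.

We apply this to \eqref{eq:v}, using $\eta=\pi-\frac12\pi^3+o(\pi^3)$ and $1-\xi\sim\frac12\pi^2$. We obtain in turn
\begin{equation}\label{eq:lims}
\frac{v_j}{\pi v_0}\to\frac1j\quad(j=1,2,3),\qquad \frac{v_4}{\pi^3v_0}\to\frac12,\qquad \frac{\mu}{\pi^2}\to-\frac{11}6 .
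\end{equation}
Thus $\zeta_k\ne0$ for large $k$, and part (a) follows from Proposition~\ref{prop:model}.

\medskip
\noindent\emph{Step 4: the second difference.} Put $f=\pi v_0$ and $\omega=\pi^3v_0$. For $j=1,2,3$, let $z_j$ be any solution of $(j-\D)z_j=f$. By \eqref{eq:v} and \eqref{eq:lims}, the sequence $(j-\D)(v_j-z_j)/\omega$ converges. By Step 3, so does $(v_j-z_j)/\omega$.

Let $z=z_1-8z_2+9z_3$. The polynomial identity
\[
(2-t)(3-t)-8(1-t)(3-t)+9(1-t)(2-t)=2t^2
\]
gives
\begin{equation}\label{eq:third}
(1-\D)(2-\D)(3-\D)z=2\D^2f .
\end{equation}
To compute the right side, note that every sequence $\varphi$ satisfies
\begin{equation}\label{eq:leib}
\frac{(\D(\varphi v_0))_{k+1}}{v_{0,k+1}}=(\rho_k+9)(\varphi_k-\varphi_{k+1})+\mu_{k+1}\varphi_k .
\end{equation}
Apply this to the sequence $\pi$. By \eqref{eq:clock} and \eqref{eq:lims}, we get $\D f=\varphi v_0$ with
\[
\varphi_{k+1}=\nu_k\pi_{k+1}^2+\chi_k\pi_{k+1}^3,\qquad \nu_k=(\rho_k+9)h_k=2+\frac{12}{\rho_k+3}.
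\]
By \eqref{eq:clock} again, $\varphi_k-\varphi_{k+1}=-(\nu_k-\nu_{k-1})\pi_k^2+\chi_k\pi_{k+1}^3$. A second application of \eqref{eq:leib} yields
\begin{equation}\label{eq:psi}
\frac{2(\D^2f)_{k+1}}{\omega_{k+1}}=\chi_k-\psi_{k+1},\qquad
\psi_{k+1}=\frac{24(\rho_k+9)}{(\rho_k+3)(\rho_{k-1}+3)}\cdot\frac{\pi_k^2}{\pi_{k+1}^3}\cdot(\rho_{k-1}-\rho_k).
\end{equation}
Since $k\pi_k\to1/h$, the number $\psi_{k+1}$ lies between two fixed positive multiples of $k(\rho_{k-1}-\rho_k)$. Hence $\psi_k\ge0$ and $\sum_k\psi_k/k<\infty$. Also, $\psi_k\to0$ if and only if \eqref{eq:crit} holds.

\medskip
\noindent\emph{Step 5: the criterion.} By \eqref{eq:third}, $z/\omega$ is obtained from the sequence in \eqref{eq:psi} by three successive recursions \eqref{eq:avg} with $a=3$. Start them at an index after which $0<\alpha_k\le\bar\alpha<1$ in all three. By linearity, $z_k/\omega_k=\chi_k-F_k$, where $F$ is the output of the three recursions for the input $\psi$ and zero initial values.

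Each recursion maps a nonnegative input to an output that is at least a fixed positive multiple of that input. It preserves convergence to zero. Because $\bar\alpha<1$, it also preserves summability with the weights $1/k$. Therefore
\[
F_k\ge0,\qquad \liminf_kF_k=0,\qquad F_k\to0\iff\psi_k\to0,
\]
where the second statement follows from $\sum_kF_k/k<\infty$.

By \eqref{eq:lims} and Step 4, the slope of $\zeta_k$ is
\[
\frac{v_{1,k}-8v_{2,k}+9v_{3,k}}{v_{4,k}}=(2+o(1))(\chi_k-F_k).
\]
If \eqref{eq:crit} holds, this slope converges. Since $\theta_k\to(1,0)$, the sequence $X_k$ converges by \eqref{eq:read}.

If \eqref{eq:crit} fails, then $F_k$ has the cluster value $0$ and another one in $(0,\infty]$. The slope then has a finite cluster value and a different one in $[-\infty,\infty)$. These correspond to two different projectors $\zeta\zeta^\T/\|\zeta\|^2$. By \eqref{eq:read}, $X_k$ has two different cluster points. \qed

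\end{document}
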